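# The Price of Positivity in the Estimation of Sensitivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient estimator of crossed quadratic functionals due to Da Veiga and Gamboa integrates the kernel of the functional against a random signed measure, although the measure being estimated is positive. We ask whether the negative weights can be avoided. For $d$ inputs and a density of smoothness $s$ in the inputs and $t$ in the output, we find the exact minimax rates of signed, positive and plug-in estimators, for all $(d,s,t)$. When $d=1$, the parametric rate is reached if and only if $s\ge 1/4$, $s\ge 1/2$ and $s\ge 1$, respectively. In higher dimension the smoothness in the output, which is irrelevant for signed estimators, enters the answer. For $d\ge5$, a positive estimator can reach the parametric rate if and only if $(d+2)(2s-d)\,t\ge(d-4)s$. We draw consequences for Sobol indices computed from nearest neighbours, stochastic metamodels and posterior distributions.

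## 1. Introduction

Runs of a computer code are expensive, and one sample usually has to serve several sensitivity studies. It is therefore convenient to summarize it by a single object from which any index can be read afterwards. One may match each input with its neighbours to imitate a Pick-Freeze design (Devroye et al. 2018; Gamboa et al. 2022), fit a stochastic metamodel, or compute a posterior distribution. All these summaries are positive measures.

The estimators with the best guarantees are not. Following Laurent (1996), Da Veiga and Gamboa (2013) reduced the efficient estimation of Sobol indices to that of crossed quadratic functionals, which they estimate by a difference of two U-statistics. The bias of nearest neighbours is in general negligible only for groups of at most three inputs, and Da Veiga et al. (2023) reach larger groups by using signed kernels. Dette and Han (2026) use one-step corrections, which also involve a subtraction.

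We determine what is lost when subtraction is forbidden. The closest earlier work is that of Bickel and Ritov (2003). They showed that a rate-optimal density estimator cannot be plugged efficiently into all bounded linear functionals; see also Goldstein and Messer (1992) and, for Bayesian procedures, Ritov et al. (2014). Positivity is no obstacle there, since the empirical measure handles every linear functional. For a single quadratic functional, the unconstrained rate is classical (Bickel and Ritov 1988; Birgé and Massart 1995; Robins et al. 2008). To our knowledge, no lower bound was available for the class of all positive estimators of such functionals. We prove such bounds and construct estimators that match them, without logarithmic loss. One of the resulting exponents appears to be new.

Section 2 states the problem. Section 3 gives the estimators and the main theorem, and Section 4 applies them to Sobol indices. The proofs are in the appendix.

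## 2. Global sensitivity analysis and crossed measures

Let $Y$ be the output of a code and $X$ a group of $d$ inputs. We observe only an i.i.d. sample $Z_i=(X_i,Y_i)$, $1\le i\le n$, with density $f$. For a bounded kernel $\eta$, symmetric in its last two arguments, the crossed quadratic functional is
$$\mu_f(\eta)=\iiint\eta(x,y,y')f(x,y)f(x,y')\,dx\,dy\,dy' .$$
We regard $\mu_f$ as a measure. Write $(\varphi\otimes\varphi')(x,y,y')=\varphi(x,y)\varphi'(x,y')$. When $X$ is uniform, $\mu_f$ is the law of an input with two conditionally independent outputs, and
$$\mu_f(\varphi\otimes\varphi)=\mathbb E\big(\mathbb E(\varphi(X,Y)\mid X)^2\big).\tag{1}$$
This is the nonlinear part of the Sobol index of the quantity of interest $\varphi(X,Y)$.

An estimator is a random finite measure $\hat\mu$, built without reference to $\eta$ and possibly randomized. We distinguish three classes, indexed by a number $k$ that will appear in the rates.

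- $\mathcal M_4$, the *signed* estimators: no constraint.
- $\mathcal M_2$, the *positive* estimators: $\hat\mu\ge0$.
- $\mathcal M_1$, the *coherent* estimators: $\hat\mu\ge0$, and $\hat\mu(\varphi\otimes\varphi)\ge0$ for all bounded $\varphi$.

The class $\mathcal M_1$ contains every plug-in estimator $\tilde f(x,dy)\tilde f(x,dy')\,dx$ with $\tilde f\geq0$, and every mixture of these. For a class $\mathcal E$ of densities, put
$$\mathcal R_k(n)=\inf_{\hat\mu\in\mathcal M_k}\ \sup_{f\in\mathcal E}\ \sup_{\|\eta\|_\infty\le1}\Big(\mathbb E_f\big(\hat\mu(\eta)-\mu_f(\eta)\big)^2\Big)^{1/2}.$$
The supremum over $\eta$ is outside the expectation. This is the form of the risk bounds of Da Veiga and Gamboa, whose constants depend on $\eta$ only through $\|\eta\|_\infty$.

## 3. Model frame and method

To avoid boundary effects, $Z$ takes its values in $\mathbb T^d\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. Fix $s>0$, $t\ge0$, $R>0$ and $0<\alpha<1<\beta$. Let $\mathcal E$ be the set of densities satisfying:

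- **A1.** The Fourier coefficients of $f$ lie in the ellipsoid $\sum_{j\in\mathbb Z^d,\,l\in\mathbb Z}(|j|^{2s}+|l|^{2t})|f_{jl}|^2\le R^2$.
- **A2.** $\alpha\le f\le\beta$.

When $t=0$ the term $|l|^{2t}$ is deleted, so no regularity in $y$ is assumed. Let $\mathcal E_0\subset\mathcal E$ consist of the densities under which $X$ is uniform. Constants $c,C$ depend only on $d,s,t,R,\alpha,\beta$ and on fixed auxiliary functions.

Set $D=d+s/t$ and $\rho=(s-2)_+/(D+2)$, with $\rho=0$ if $t=0$. Our exponents are
$$\boxed{\;e_k=\min\Big\{\frac12,\ e_k',\ e_k''\Big\},\qquad e'_k=\frac{ks}{ks+d},\qquad e''_k=\frac{2k+(d+2k)\rho}{d+2k+2k\rho}\quad(k=1,2),\qquad e_4''=\infty.\;}$$

### 3.1. Positive estimation of quadratic functionals

Let $\zeta:\mathbb R^{d+1}\to[0,1]$ be smooth and even, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let $V_h$ be the kernel on $\mathbb T^d$ with Fourier coefficients $\zeta(hj,0)$. Our signed estimator is that of Da Veiga and Gamboa, with smoothing in $x$ only:
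$$\hat\mu_4(\eta)=\frac1{n(n-1)}\sum_{i\ne j}\Big[2V_h(X_i-X_j)\eta(X_i,Y_i,Y_j)-\int V_h(x-X_i)V_h(x-X_j)\eta(x,Y_i,Y_j)\,dx\Big].$$

Next, let $K$ be a bounded even probability density on $\mathbb R^d$ supported in the ball of radius $1/12$. Its Fourier transform satisfies $\widehat K\ge1/2$ on the ball of radius 2. Let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$, and put
$$\kappa(z,z')=\int K_h(u-x)K_h(u-x')\eta(u,y,y')\,du .$$
Set aside three blocks of $m$ observations and keep $n'=n-3m$. Given positive weight functions $W,W'$ built on these blocks, define
$$\hat\mu_2(\eta)=\frac1{n'(n'-1)}\sum_{i\ne j\le n'}W(Z_i)W'(Z_j)\kappa(Z_i,Z_j),\qquad \hat\mu_1(\eta)=\frac1{n'^2}\sum_{i,j\le n'}W(Z_i)W(Z_j)\kappa(Z_i,Z_j).$$
Then $\hat\mu_2$ is positive, and $\hat\mu_1$ is the plug-in estimator for $\tilde f(x,dy)=n'^{-1}\sum_iW(Z_i)K_h(x-X_i)\delta_{Y_i}(dy)$.

If $s\le2$ or $t=0$, we take $m=0$ and $W=W'=1$. Otherwise the weights must reduce the bias $h^2$ of the positive kernel. Choose $H\in[h,1]$ and put $A=H^{-s/t}$ and $w=(h/H)^2$, subject to
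$$w\le c_0\min(1,mH^D).\tag{2}$$
Let $\Pi$ and $\Delta$ be the kernels on $\mathbb T^{d+1}$ with Fourier coefficients
$$\zeta(Hj,l/A)\qquad\text{and}\qquad\big(1/\widehat K(hj)-1\big)\zeta(Hj,l/A).$$
The ideal weight is $1+(\Delta*f)/f$, which undoes $K_h$ at low frequencies.

To estimate it, compute on the first block the projection estimator of $f$ on the frequencies $|j|\le 1/H_0$, $|l|\le H_0^{-s/t}$, where $H_0=m^{-1/(2s+D)}$. Clip it to $[\alpha,\beta]$ and call the result $\hat f$. The usual bias-variance computation gives $\mathbb E\|\hat f-f\|_2^4\le CH_0^{4s}$. With $Z'_1,\dots,Z'_m$ the second block, set
$$\omega=1+\frac{\Delta*\hat f}{\hat f},\qquad G_z(z')=\frac{\Delta(z-z')-(\omega(z)-1)\Pi(z-z')}{\omega(z)\hat f(z)},\qquad W(z)=\omega(z)\prod_{i=1}^m\Big(1+\frac{G_z(Z'_i)}m\Big).$$
Define $W'$ in the same way from $\hat f$ and the third block.

Multiplicative bias corrections were used by Jones et al. (1995) and Hall and Turlach (1999). The product form is borrowed from the Poisson estimator of Wagner (1987) and Beskos et al. (2006). It keeps $W$ positive even at resolutions where most windows contain no observation.

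**Lemma 3.1.** *Let $s>2$ and $t>0$, and assume (2) with $c_0$ small enough. Then $W>0$ and $\mathbb E[(W(z)-1)^4\mid\hat f]\le Cw$. Moreover, $\bar f=K_h*\big(f\,\mathbb E[W\mid\hat f]\big)$, where the convolution is in $x$, is bounded by $C$ and satisfies*
$$\big(\mathbb E\|\bar f-f\|_1^2\big)^{1/2}\le C\big(wH^s+\sqrt{w/m}\big).$$

This gives the following properties.

**Theorem 3.2.** *Let $k\in\{1,2,4\}$.*

*(i) For a suitable tuning, $\mathbb E_f(\hat\mu_k(\eta)-\mu_f(\eta))^2\le Cn^{-2e_k}$ for all large $n$, all $f\in\mathcal E$ and all $\|\eta\|_\infty\le1$.*

*(ii) If $\min(e'_k,e''_k)>1/2$, there is a tuning such that, for every $f\in\mathcal E$ and every bounded $\eta$,*
$$\sqrt n\big(\hat\mu_k(\eta)-\mu_f(\eta)\big)\to\mathcal N(0,\Lambda),\qquad n\,\mathbb E_f\big(\hat\mu_k(\eta)-\mu_f(\eta)\big)^2\to\Lambda .$$
*Here $\Lambda=4\operatorname{Var}g(Z)$ and $g(x,y)=\int\eta(x,y,u)f(x,u)\,du$.*

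The variance $\Lambda$ is the Cramér-Rao bound of Da Veiga and Gamboa. In case (ii), positivity therefore costs nothing, even in the constant.

### 3.2. Main Theorem

No estimator of the same class can do better, even on the kernels $\varphi\otimes\varphi$ of (1). Call the parameters *exceptional* if $k=2$, $s>2$, $t>0$ and $s+s/t<d/2$.

**Theorem 3.3.** *Let $k\in\{1,2,4\}$. There is $c>0$ such that, for $n$ large and every $\hat\mu\in\mathcal M_k$,*
$$\sup_{f\in\mathcal E}\ \sup_{\|\varphi\|_\infty\le1}\mathbb P_f\Big(\big|(\hat\mu-\mu_f)(\varphi\otimes\varphi)\big|>c\,n^{-e_k}\Big)\ge c.\tag{3}$$
*Consequently, for all $d\ge1$, $s>0$ and $t\ge0$,*
$$\mathcal R_k(n)\asymp n^{-e_k}.$$
*The same statements hold on $\mathcal E_0$ for non-exceptional parameters. For exceptional parameters, (3) holds on $\mathcal E_0$ with $e_2$ replaced by $e_2'<1/2$.*

The case $k=4$ is classical and is included for comparison. Solving $e_k=1/2$ gives the thresholds.

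**Corollary 3.4.** *On $\mathcal E$ as on $\mathcal E_0$, signed estimators reach the rate $n^{-1/2}$ if and only if $4s\ge d$. For $k=1,2$, the class $\mathcal M_k$ reaches it if and only if*
$$ks\ge d\qquad\text{and}\qquad 2(d+k)\rho\ge d-2k .$$

**Remark 1.** Below the threshold, every sequence of estimators fails on some kernel that does not depend on $n$. Indeed, the seminorms $\eta\mapsto\sqrt n\sup_f\|\hat\mu(\eta)-\mu_f(\eta)\|_{L^2(\mathbb P_f)}$ are lower semicontinuous for the supremum norm. If their upper limit were finite for every $\eta$, Baire's theorem would bound them uniformly on the unit ball for large $n$, contradicting (3).

## 4. Application to the estimation of sensitivity indices

Suppose that the input law is known and uniform, so that (1) applies. The table lists the conditions under which one estimator gives (1) at rate $n^{-1/2}$, uniformly over bounded quantities of interest.

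| $d$ | Signed | Positive | Coherent |
|---|---|---|---|
| 1 | $s\ge1/4$ | $s\ge1/2$ | $s\ge1$ |
| 2 | $s\ge1/2$ | $s\ge1$ | $s\ge2$ |
| 3 | $s\ge3/4$ | $s\ge3/2$ | $s\ge3,\ t\ge s/(8s-21)$ |
| 4 | $s\ge1$ | $s\ge2$ | $s\ge4,\ t\ge s/(5s-16)$ |
| 5 | $s\ge5/4$ | $s>5/2,\ t\ge s/(14s-35)$ | $s\ge5,\ t\ge s/(4s-15)$ |

### 4.1. Matching estimators

Rank and nearest neighbour methods use the positive measure $n^{-1}\sum_i\delta_{(X_i,Y_i,Y_{j(i)})}$, where $X_{j(i)}$ is close to $X_i$. Their breakdown in high dimension is not due to a poor matching rule. If $t=0$ and $s\ge2$, the best positive rate for $d\ge5$ is $n^{-4/(d+4)}$, however large $s$ is. More generally $\rho<t$ whenever $t>0$. So for $d\ge5$ and $t\le(d-4)/(2d+4)$, no amount of smoothness in the inputs gives the parametric rate.

Smoothness in the output does help. For $d=8$ and $s=4$, signed estimators are efficient. The optimal positive rate is $n^{-1/3}$ when $t=0$ and $n^{-5/11}$ when $t=1$.

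### 4.2. Metamodels and posterior distributions

A stochastic metamodel $\hat P_x(dy)$ fitted to the pairs $(X_i,Y_i)$ yields the coherent estimator $\hat P_x(dy)\hat P_x(dy')\,dx$. Under any prior, even a data-dependent one, the posterior mean of $\mu_f$ is coherent, and so is a posterior draw. For a first-order index and $1/4<s<1$, none of these can beat $n^{-s/(s+1)}$ uniformly over the quantities of interest, while $\hat\mu_4$ has the parametric rate.

## 5. Discussion and conclusions

We have obtained the exact cost of positivity and of coherence for crossed quadratic functionals. The lower bounds concern summaries built before the quantity of interest is chosen. They do not prevent a positive estimator from being tailored to one index. Nor do they cover metamodels that use the remaining inputs of the code.

Three questions are left open: the exact rate on $\mathcal E_0$ for exceptional parameters, the effect of a boundary, and the rates when $\varphi$ depends on the output alone.

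## Appendix A. Proofs of Theorems

### A.1. Proof of Lemma 3.1

The function $1/\widehat K-1$ vanishes to second order at 0. Hence $(u,u')\mapsto(1/\widehat K(\sqrt w\,u)-1)\zeta(u,u')$ is supported in a fixed ball, and it and each of its derivatives are $O(w)$. By Poisson summation, $\Gamma=|\Delta|+w|\Pi|$ satisfies
$$\|\Gamma\|_1\le Cw,\qquad\|\Gamma\|_\infty\le CwH^{-D}.$$
By (2) we get $|\omega-1|\le Cw\le1/2$ and $|G_z(z')|\le C\Gamma(z-z')\le m/2$. So $W>0$, and for $p\le4$,
$$\mathbb E[W(z)^p\mid\hat f]=\omega(z)^p\big(1+O(w/m)\big)^m=1+O(w).$$
Expanding $(W-1)^4$ gives the moment bound, and the case $p=1$ shows that $\bar f$ is bounded.

Put $\gamma(z)=\int G_zf=O(w)$, so that $\mathbb E[W\mid\hat f]=\omega(1+\gamma/m)^m=\omega(1+\gamma)+O(\gamma^2)$. Define
$$\Xi=\Delta*f-(\omega-1)f=\Delta*(f-\hat f)-(\omega-1)(f-\hat f).$$
Then $\|\Xi\|_2\le Cw\|f-\hat f\|_2$, and
$$\omega\hat f\gamma=\Xi+(\omega-1)(f-\Pi*f),\qquad\omega f+\Xi=f+\Delta*f .$$
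It follows that
$$f\,\mathbb E[W\mid\hat f]-f-\Delta*f=\frac{f-\hat f}{\hat f}\,\Xi+O\big(w|f-\Pi*f|+\Xi^2\big).$$
Wherever $\zeta(Hj,l/A)\ne1$, we have $|j|\ge1/(2H)$ or $|l|\ge A/2$. Thus $\|f-\Pi*f\|_2\le CH^s$ by A1, and the last display has $L^1$ norm at most $Cw(H^s+\|f-\hat f\|_2^2)$.

The map $f\mapsto K_h*(f+\Delta*f)-f$ has Fourier multiplier $(\widehat K(hj)-1)(1-\zeta(Hj,l/A))$. For $|j|\ge1/(2H)$ its modulus is at most $Ch^2|j|^2\le CwH^s|j|^s$. For the other $j$ it is at most $Cw\mathbf 1_{|l|\ge A/2}\le CwH^s|l|^t$. Therefore
$$\big(\mathbb E\|\bar f-f\|_1^2\big)^{1/2}\le Cw(H^s+H_0^{2s}).$$
If $H\ge H_0^2$, we are done. Otherwise (2) gives $w\le mH_0^{2D}$, and $wH_0^{2s}\le\sqrt{wm}\,H_0^{D+2s}=\sqrt{w/m}$. ∎

### A.2. Proof of Theorem 3.2

Let $\|\eta\|_\infty\le1$ and $n'\geq n/4$. Write $U$ for the U-statistic average over the main sample, and put $v_n=n^{-1/2}+n^{-1}h^{-d/2}$.

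The kernel $\kappa$ is dominated by a function of $x-x'$ with integral at most $C$ and supremum at most $Ch^{-d}$. Let $\Omega(z,z')$ be a random field independent of the main sample. Hoeffding's decomposition gives
$$\mathbb E\operatorname{Var}\big(U(\kappa\Omega)\mid\Omega\big)\le Cv_n^2\sup_{z,z'}\mathbb E\,\Omega(z,z')^2 .\tag{4}$$
Here the linear part is bounded by Minkowski's inequality, and the degenerate part by $\iint\kappa^2\le Ch^{-d}$.

As $h\to0$, both first-order projections of $\kappa$ tend to $g$ in $L^2$, because convolution by $K_h$ tends strongly to the identity. If also $nh^d\to\infty$, then
$$U\kappa-\mathbb EU\kappa=\frac2{n'}\sum_{i\le n'}\big(g(Z_i)-\mathbb Eg(Z)\big)+o_{L^2}(n^{-1/2}).\tag{5}$$

**The signed estimator.** Its kernel satisfies (4) and (5) for the same reasons. Its bias is $-\int\eta\,(V_h*f-f)^{\otimes2}=O(h^{2s})$. The choice $h=n^{-2/(4s+d)}$ proves (i) and (ii).

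**The other two estimators.** For $k=1$ put $W'=W$. Then $\hat\mu_2(\eta)=U(\kappa WW')$, where $WW'$ stands for $W(z)W'(z')$. For $k=1$ the same identity holds up to $O_{L^2}(1/(nh^d))$, which accounts for the diagonal. Let
$$\Theta=\iint\kappa(z,z')\,W(z)f(z)\,W'(z')f(z')\,dz\,dz'$$
be the mean of $U(\kappa WW')$ given the three blocks. We make three estimates in the weighted case.

1. By (4) with $\Omega=WW'-1$ and Lemma 3.1, $U(\kappa WW')-\Theta$ differs from $U\kappa-\mathbb EU\kappa$ by $O_{L^2}(w^{1/4}v_n)$.

2. Removing the factor of one point $z''$ from $W$ changes $W(z)$ by at most $CW^-(z)\Gamma(z-z'')/m$. The remaining product $W^-$ is independent of $z''$ and has a bounded fourth moment. By Minkowski's inequality, $\Theta$ changes by $O_{L^2}(w/m)$. The same holds for $W'$, so the Efron-Stein inequality gives $\operatorname{Var}(\Theta\mid\hat f)\le Cw^2/m$.

3. For $k=2$, we have $\mathbb E[\Theta\mid\hat f]=\mu_{\bar f}(\eta)=\mu_f(\eta)+O(\|\bar f-f\|_1)$. For $k=1$ there is also a covariance term. The product formula gives
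$$|\operatorname{Cov}(W(z),W(z')\mid\hat f)|\le\frac Cm\,|\operatorname{Cov}(G_z(Z),G_{z'}(Z)\mid\hat f)|.$$
The right side has integral at most $Cw^2/m$ in $(z,z')$, so this term is $O(w^2/(mh^d))$.

Altogether,
$$\big\|\hat\mu_k(\eta)-\mu_f(\eta)-(U\kappa-\mathbb EU\kappa)\big\|_{L^2}\le C\Big[wH^s+\sqrt{\tfrac wm}+w^{1/4}v_n+\mathbf 1_{k=1}\Big(\frac1n+\frac{w^2}m\Big)h^{-d}\Big].\tag{6}$$
In the unweighted case, the bracket is replaced by $h^{\min(s,2)}+\mathbf 1_{k=1}/(nh^d)$, since $\|K_h*f-f\|_2\le Ch^{\min(s,2)}$.

For $0<e<1$ put $h=n^{-k(1-e)/d}$. Direct computation shows that
$$\frac1{nh^{d/k}}=n^{-e},\qquad h^s\le n^{-e}\iff e\le e'_k,\qquad h^{2+2\rho}n^{-\rho}\le n^{-e}\iff e\le e''_k,\tag{7}$$
with equality on one side of an equivalence exactly when there is equality on the other.

In the weighted case take $H=C_0\max\{h,(h^2/n)^{1/(D+2)}\}$. Then $wH^s=C_0^{s-2}\max\{h^s,h^{2+2\rho}n^{-\rho}\}$.

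For (i), take $e=e_k$. In the weighted case take also $m=\lfloor n/4\rfloor$ and a constant $C_0$ large enough for (2). Then (4), (6) and (7) give the result.

For (ii), take $1/2<e<\min(e'_k,e''_k)$. In the weighted case take also $m=\lfloor n/\log n\rfloor$ and $C_0$ equal to a small positive power of $n$. Then (2) holds, $nh^d\to\infty$, and the right side of (6) is $o(n^{-1/2})$. We conclude by (5). ∎

### A.3. Proof of Theorem 3.3

Let $\chi$ be smooth and compactly supported in $(0,1)^d\times(0,1)$, with $|\chi|\le1$, $\int|\chi|\ge0.99$ and $\chi(\xi,\upsilon)=\varsigma(\upsilon)|\chi(\xi,\upsilon)|$. We use two versions. The *odd* bump is antisymmetric about $\upsilon=1/2$, with $\varsigma=\pm1$ on the two halves. The *positive* bump has $\varsigma=1$.

**The classical bounds.** The rate $n^{-1/2}$ follows by comparing $f=1+u\cos2\pi y$ at $u=u_0$ and $u=u_0+n^{-1/2}$, with $u_0>0$ small and $\varphi=\cos2\pi y$.

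For $n^{-e'_4}$, cut $\mathbb T^d$ into cubes $I$ of side $H\asymp n^{-2/(4s+d)}$. Add to $f=1$ an odd bump on each $I\times\mathbb T$, with amplitude $a=a_0H^s$ and an independent random sign. For $a_0$ small these densities lie in $\mathcal E_0$. The value of $\mu_f(\varsigma\otimes\varsigma)$ moves from 0 to a fixed multiple of $a^2$. The $\chi^2$ divergence of the mixture is at most $\exp(n^2a^4H^d/2)-1=O(1)$, which gives the bound.

It remains to treat $k\in\{1,2\}$ and to prove (3) with exponent $e$ in two cases.

- **Case A:** $e=e'_k<1/2$.
- **Case B:** $e=e''_k<\min(1/2,e'_k)$. This forces $s>2$.

We work in $\mathcal E_0$, except in Case B with exceptional parameters, where we work in $\mathcal E$.

The idea is that an accurate positive estimator must put its mass within distance $O(h)$ of observations that have the matching output. There are then too few close pairs when $k=2$, and the diagonal is too heavy when $k=1$.

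Put $\varepsilon=\varepsilon_0n^{-e}$ and $\delta=10^{-5}$. Suppose that, for some large $n$, all $f$ in the class and all $\|\varphi\|_\infty\le1$,
$$\mathbb P_f\big(|(\hat\mu-\mu_f)(\varphi\otimes\varphi)|>\varepsilon\big)\le\delta.\tag{8}$$
We derive a contradiction when $\varepsilon_0$ is small. Constants $c,C$ do not depend on $\varepsilon_0\le1$. Call an event *likely* if it has probability at least $0.99$ for large $n$. We use fewer than twenty likely events, so they can occur together.

We may assume that $\hat\mu$ is symmetric in $(y,y')$. Let $\hat\nu$ and $\nu_f$ be the $(x,y)$-marginals of $\hat\mu$ and $\mu_f$. The word "data" includes any randomization used by $\hat\mu$.

**Lemma A.1.** *Fix $f$. If $\|b\|_\infty\le1$, it is likely that $|(\hat\nu-\nu_f)(b)|\le2\varepsilon$. If finitely many functions $b_i$ are bounded by 1 and have disjoint supports, it is likely that*
$$\sum_i\big((\hat\nu-\nu_f)(b_i)\big)^2\le16\varepsilon^2\qquad\text{and}\qquad\Big|\sum_i(\hat\mu-\mu_f)(b_i\otimes b_i)\Big|\le2\varepsilon .$$

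*Proof.* The first bound fails with probability at most $2\delta$, because
$$\tfrac12(b\otimes1+1\otimes b)=\Big(\frac{b+1}2\Big)^{\otimes2}-\Big(\frac{b-1}2\Big)^{\otimes2}.$$
Apply it, and (8), to $b=\sum\pm b_i$ with independent random signs. Given the data, $(\hat\nu-\nu_f)(b)$ and $(\hat\mu-\mu_f)(b\otimes b)$ are polynomials $P$ of degree at most 2 in the signs. Such polynomials satisfy $\mathbb EP^4\le81(\mathbb EP^2)^2$ (Bonami 1970). By the Paley-Zygmund inequality, $P^2\ge\mathbb EP^2/4$ with probability at least $1/144$.

The first sum in the lemma is $\mathbb EP^2$ for the first polynomial. The second sum is $\mathbb EP$ for the second. So the two bounds fail with probabilities at most $288\delta$ and $144\delta$. ∎

**Step 1: the prior.** Let $h=n^{-k(1-e)/d}$. Choose integers $1/H$ and $A$, a number $w$ and a bump as follows.

| | $H$ | $A$ | $w$ | bump |
|---|---|---|---|---|
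| Case A | $\asymp h$ | $\asymp H^{-s/t}$ | $1$ | odd |
| Case B, $t>0$ | $\asymp(h^2/n)^{1/(D+2)}$ | $\asymp H^{-s/t}$ | $(h/H)^2$ | positive |
| Case B, $t=0$ | $1$ | $n^3$ | $h^2$ | positive |

In Case A with $t=0$, we use the smaller class with $t=1$.

Cut $[0,1)^{d+1}$ into $M=AH^{-d}$ cells $Q=I\times J$, where $I$ is a cube of side $H$ and $J$ an interval of length $1/A$. Put $\lambda=n/M$ and $a=a_0H^s$, with $a_0$ a small fixed constant. By (7) and $e<1/2$,
$$aw\asymp n^{-e},\qquad n^c\le A\le M\le n^C,\qquad a^2\lambda\le n^{-c},\qquad a^2/M=o(\varepsilon^2).$$
Also $a\le n^{-c}$, except in the last row of the table.

In Case B, we have $w^{s/2-1}n^{-e}\asymp h^s\le n^{-e-c}$. Hence
$$\lambda\le Cw\le n^{-c},\qquad 1/M=o(\varepsilon^2).$$
In non-exceptional Case B we also have $nH^d\ge n^c$. This is clear if $t=0$, and it follows from $nh^d=n^e$ if $k=1$. Otherwise it follows from $H^{s+D}\asymp n^{-1-e}$ and $de<d/2\le s+s/t$.

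Let $(\xi,\upsilon)\in[0,1)^{d+1}$ be the local coordinates in a cell. Through them we view $\chi$ and $\varsigma$ as functions of $z$. Write
$$|\xi-\xi'|^2=\sum_{\ell=0}^{d+1}p_\ell(\xi)q_\ell(\xi'),\qquad q_0=1,\quad q_\ell(\xi)=\xi_\ell\ \ (1\le\ell\le d),\quad q_{d+1}(\xi)=|\xi|^2/d .$$
Put $\phi_{Q,\ell}=\mathbf 1_Q\,q_\ell\chi$. Independently for each cell, draw $U_Q$ uniformly in $[-1,1]$ and $\ell_Q$ uniformly in $\{0,\dots,d+1\}$. Set
$$F=1+a\sum_QU_Q\phi_{Q,\ell_Q},\qquad f=F/\mathsf NF .$$
Here $\mathsf NF(x)=\int F(x,y)\,dy$, except in exceptional Case B, where $\mathsf NF=\iint F$. In Case A, $\mathsf NF=1$.

We have $|f-1|\le3a$. The derivatives of $f$ of order $p\ge1$ are $O(aH^{-p})$ in $x$ and $O(aA^p)$ in $y$. Hölder's inequality on the Fourier side then gives A1 for $a_0$ small, so $f$ belongs to the class. From now on, probabilities include the prior. It is likely that $\hat\mu(1)\le1.05$.

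Let $S_{Q,\ell}=\sum_i\phi_{Q,\ell}(Z_i)$. The following properties of the data hold with probability tending to 1, and we assume them.

- **(G1)** In Case A, $|S_{Q,\ell}|\le(1+\sqrt\lambda)\log^2n$ for all $Q,\ell$, and each cell holds at most $(1+\lambda)\log^2n$ points.
- **(G2)** In Case B, each cell holds at most $C$ points, and at most one if $t=0$. Moreover $\sum_i\mathsf N\mathbf 1_Q(X_i)\le2\lambda$ for all $Q$.
- **(G3)** If $k=1$, each ball of radius $h$ holds at most $Cnh^d$ of the $X_i$. If in addition we are in Case A, then $\sum_JS_{I\times J,0}^2\le Cnh^d$ for all $I$.

To check these, condition on $f$. Property (G1) follows from Bernstein's inequality, since $|\mathbb E_fS_{Q,\ell}|\le a\lambda\le\sqrt\lambda$. Some cell holds $j$ points with probability at most $M(2\lambda)^j$, which gives the first part of (G2). The second part is trivial in the exceptional case. Otherwise it follows from Chernoff's bound and $nH^d\ge n^c$. Chernoff's bound also gives the first part of (G3).

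For the second part of (G3) we use Talagrand's inequality (Bousquet 2002). It states that a sum $S$ of centred i.i.d. Euclidean vectors of norm at most 2 satisfies, with probability at least $1-e^{-u}$,
$$|S|\le2\mathbb E|S|+C(\sigma\sqrt u+u),\qquad\sigma^2=\sup_{|v|=1}\operatorname{Var}\langle v,S\rangle .$$
The vector $(S_{I\times J,0})_J$ has mean squared norm at most $3A\lambda\asymp nh^d=n^e$, and $\sigma^2\le2\lambda$. Centre it and take $u=\log^2n$.

**Step 2: two test functions.** Fix a large integer $p$ and a polynomial $\pi$ with $\mathbb E[\pi(U_Q)U_Q^j]=\mathbf 1_{j=1}$ for $0\le j\le p$. This is a form of moment matching (Lepski et al. 1999). For $z\in Q$, put
$$b_1(z)=(d+2)\,\pi(U_Q)\,\mathbf 1_{\ell_Q=0}\,\varsigma(\upsilon),\qquad b_2(z)=(d+2)\,\pi(U_Q)\,p_{\ell_Q}(\xi).$$
Both are centred and bounded by $C$. We use $b_2$ only in Case B.

Let $v(z)=f(z)\int f(x,y')\,dy'$ be the density of $\nu_f$, so that $|v-1|\le Ca$. Let $F_Q$ be $F$ without the bump of cell $Q$, and let $\bar\chi=\int\chi\,d\upsilon$. Fix $z\in Q$ and the variables of the other cells, and put $\tau=aU_Qq_{\ell_Q}(\xi)$. Outside exceptional Case B,
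$$v(z)=\frac{1+\tau\chi}{\mathsf NF_Q+\tau\bar\chi/A}.$$
In exceptional Case B,
$$v(z)=\frac{(1+\tau\chi)\big(\int F_Q\,dy+\tau\bar\chi/A\big)}{(\mathsf NF_Q)^2}+O(1/n).$$
Both fractions are analytic in $\tau$ and $O(A)$ on $|\tau|\le A/2$. Their derivative at 0 is $\chi\,(1+O(a))+O(1/A)$.

By Cauchy's estimates, for $p$ large, integration against $\pi$ keeps only the linear term, up to $O(1/n)$. Since $\sum_\ell p_\ell(\xi)q_\ell(\xi)=0$, we get
$$\mathbb E\int b_1(v-1)\ge0.98\,a,\qquad\mathbb E\int b_2(v-1)=O(1/n).$$
Changing the variables of one cell changes these integrals by $O(a/M)$. By the Efron-Stein inequality, their variances are $O(a^2/M)=o(\varepsilon^2)$.

Put $\hat\nu_0=\hat\nu-\mathrm{Leb}$. By Lemma A.1, applied conditionally on the prior variables, it is likely that
$$\hat\nu_0(b_1)\ge0.98\,a-C\varepsilon,\qquad\hat\nu_0(b_2)\le C\varepsilon.\tag{9}$$

**Step 3: conditional means.** Let $\mathcal F_Q$ be generated by the data and the variables of the cells other than $Q$. Given $\mathcal F_Q$, the pair $(U_Q,\ell_Q)$ has density $L_Q/\bar L_Q$ with respect to its prior. Here
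$$L_Q(u,\ell)=\prod_{i=1}^n\frac{1+au\,\phi_{Q,\ell}(Z_i)}{1+au\,\psi_{Q,\ell}(X_i)},\qquad\psi_{Q,\ell}=\frac{\mathsf N\phi_{Q,\ell}}{\mathsf NF_Q},$$
and $\bar L_Q$ is the prior mean of $L_Q$. In Case A, $\psi_{Q,\ell}=0$. In Case B, $0\le\psi_{Q,\ell}\le2\,\mathsf N\mathbf 1_Q$, so $\sum_i\psi_{Q,\ell}(X_i)\le4\lambda$.

Let $\varrho$ be a small positive power of $n$, and consider complex $u$ with $|u|\le\varrho$.

- In Case A, $\log L_Q=auS_{Q,\ell}+O(a^2|u|^2(1+\lambda)\log^2n)=o(1)$ by (G1).
- In Case B with $t>0$, $\log L_Q=O(a|u|)=o(1)$ by (G2).
- In Case B with $t=0$, $L_Q$ is $1+o(1)$ times at most one factor $1+au\phi_{Q,\ell}(Z_i)$.

In all cases, $L_Q$ is analytic and $O(\varrho)$ on this disc, and $0.99\le1/\bar L_Q\le1.01$ for $a_0$ small. Moreover $\partial_uL_Q(0,\ell)=aS_{Q,\ell}-a\sum_i\psi_{Q,\ell}(X_i)$.

For $z\in Q$ put $b^*(z)=\mathbb E[b(z)\mid\mathcal F_Q]$. Let $\lambda'=0$ in Case A and $\lambda'=\lambda$ in Case B. For $p$ large, Cauchy's estimates give
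$$b_1^*=aB_1+O(a\lambda'+1/n),\qquad b_2^*=aB_2+O(a\lambda'+1/n),\tag{10}$$
where, for $z=(x,y)\in Q$,
$$B_1(z)=\frac{\varsigma(\upsilon)}{\bar L_Q}\sum_{Z_i\in Q}\chi(Z_i),\qquad B_2(z)=\frac1{\bar L_Q}\sum_{Z_i\in Q}\frac{|x-X_i|^2}{H^2}\,\chi(Z_i).$$

**Lemma A.2.** *For $b=b_1$, and for $b=b_2$ in Case B, it is likely that $|\hat\nu_0(b-b^*)|\le C\varepsilon$.*

*Proof.* Put $m_Q=|\hat\nu_0(\varsigma\mathbf 1_Q)|$ in Case A and $m_Q=|\hat\nu_0|(Q)$ in Case B. In Case B, positivity of $\hat\nu$ gives $m_Q\le|\hat\nu_0(Q)|+2/M$. Apply Lemma A.1 to the functions $\varsigma\mathbf 1_Q$, and use $|v-1|\le Ca$ and the bounds of Step 1. It is then likely that $\sum_Qm_Q^2\le C\varepsilon^2$. This event depends only on the data.

Let $T_Q=\hat\nu_0(\mathbf 1_Q(b-b^*))$. Then $|T_Q|\le Cm_Q$ and $\mathbb E[T_Q\mid\mathcal F_Q]=0$. We bound the cross moments as in the analysis of pseudo-likelihood (Chatterjee 2007).

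For $Q'\ne Q$, given the data, $T_{Q'}$ depends on $(U_Q,\ell_Q)$ only through $L_{Q'}$. In Case A there is no such dependence, and we put $\iota_{QQ'}=0$. In Case B, changing $(U_Q,\ell_Q)$ changes $\log L_{Q'}$ by at most $C\iota_{QQ'}$, where
$$\iota_{QQ'}=\sum_i\mathsf N\mathbf 1_Q(X_i)\,\mathsf N\mathbf 1_{Q'}(X_i).$$
This matrix is symmetric, with row sums at most $2\lambda\le1$.

The value of $T_{Q'}$ at $U_Q=0$ is $\mathcal F_Q$-measurable, hence orthogonal to $T_Q$. Subtracting it gives
$$|\mathbb E[T_QT_{Q'}\mid\text{data}]|\le Cm_Qm_{Q'}\iota_{QQ'}.$$
Thus $\mathbb E[(\sum_QT_Q)^2\mid\text{data}]\le C\sum_Qm_Q^2$, and Chebyshev's inequality concludes. ∎

**Step 4: localization.** The Lebesgue integral of $B_1$ is zero in Case A. In Case B, the integrals of $B_1$ and $B_2$ are $O(n/M)=O(\lambda)$. Recall that $\varepsilon/a\le C\varepsilon_0w$. For $\varepsilon_0$ small, (9), (10) and Lemma A.2 therefore give
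$$\hat\nu(B_1)\ge0.96,\qquad\text{and in Case B,}\qquad\hat\nu(B_2)\le C(\varepsilon/a+\lambda)\le C(h/H)^2 .$$

Let $r=C_1h$. Define $B$ like $B_1$, keeping only the points with $|X_i-x|\le r$. In Case A, $B=B_1$ for $C_1$ large. In Case B, $0\le B_1-B\le(H/r)^2B_2$. Since $\hat\nu\ge0$, a large constant $C_1$ gives, in both cases,
$$\hat\nu(B)\ge0.95,\qquad|B(x,y)|\le1.01\,N(x,J)\quad\text{for }y\in J.\tag{11}$$
Here $N(x,J)$ is the number of observations with $|X_i-x|\le r$ and $Y_i\in J$. Put $N(x)=\sum_JN(x,J)$.

**Step 5: the contradiction for $k=2$.** For $y\in J$ and $y'\in J'$,
$$N(x,J)+N(x,J')\le1+\mathbf 1_{J=J'}+2N(x)\mathbf 1_{N(x)\ge2}.$$
By (11) and the symmetry of $\hat\mu$, the left side has $\hat\mu$-integral at least $1.9/1.01$. By Lemma A.1 applied to the functions $\mathbf 1_J(y)$, it is likely that $\hat\mu(J=J')\le C/A+2\varepsilon=o(1)$. Since $\hat\mu(1)\le1.05$, we obtain
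$$\hat\nu\big(N\mathbf 1_{N\ge2}\big)\ge1/3 .$$

Cut $[0,1)^d$ into cubes $I'$ of side $\asymp h$. Let $N_{I'}$ count the $X_i$ within distance $r$ of $I'$. By Lemma A.1, and since $h^d=n^{2e-2}=o(\varepsilon^2)$, it is likely that $\sum_{I'}\hat\nu(I'\times\mathbb T)^2\le C\varepsilon^2$. By Markov's inequality, it is likely that
$$\sum_{I'}N_{I'}^2\mathbf 1_{N_{I'}\ge2}\le2\sum_{I'}N_{I'}(N_{I'}-1)\le Cn^2h^d=Cn^{2e}.$$
The Cauchy-Schwarz inequality now gives $1/3\le C\varepsilon n^e=C\varepsilon_0$. This is false for $\varepsilon_0$ small.

**Step 6: the contradiction for $k=1$.** Put $\varsigma_J(y)=\varsigma\,\mathbf 1_J(y)$. Write $B(x,y)=\sum_JB_J(x)\varsigma_J(y)$, and set $\eta_0=\sum_J\varsigma_J\otimes\varsigma_J$.

In Case A, $\mu_f(\eta_0)\le a^2$. In Case B, $\mu_f(\eta_0)\le C/A=C\lambda/(nH^d)\le C\lambda n^{-e}$. Both bounds are $o(\varepsilon)$, so by Lemma A.1 it is likely that $\hat\mu(\eta_0)\le3\varepsilon$.

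By (G3), together with (G2) and (11) in Case B,
$$B_*:=\sup_x\sum_JB_J(x)^2\le Cnh^d=Cn^e .$$
Lagrange's identity gives
$$B_*\eta_0-B\otimes B=\Big(B_*-\sum_JB_J(x)^2\Big)\eta_0+\sum_{J<J'}\big(B_J\varsigma_{J'}-B_{J'}\varsigma_J\big)^{\otimes2}.$$
The right side is a finite sum of kernels $\varphi\otimes\varphi$. By coherence, $\hat\mu(B\otimes B)\le B_*\hat\mu(\eta_0)$.

Coherence also gives the Cauchy-Schwarz inequality for the form $(\varphi,\varphi')\mapsto\hat\mu(\varphi\otimes\varphi')$. Hence
$$0.95^2\le\hat\mu(B\otimes1)^2\le\hat\mu(1)\,\hat\mu(B\otimes B)\le Cn^e\varepsilon=C\varepsilon_0,$$
which is again false for $\varepsilon_0$ small.

So (8) cannot hold, and (3) follows with $c=\min(\varepsilon_0,\delta)$. For exceptional parameters, Case A gives the stated bound on $\mathcal E_0$. The matching upper bounds are given by Theorem 3.2(i). ∎

## References

Beskos, A., Papaspiliopoulos, O., Roberts, G.O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68.

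Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50.

Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 31.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, 23.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.*, 35.

Da Veiga, S. and Gamboa, F. (2013). Efficient estimation of sensitivity indices. *J. Nonparametr. Stat.*, 25. arXiv:1203.2899.

Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A. and Prieur, C. (2023). New estimation of Sobol' indices using kernels. arXiv:2303.17832.

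Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Devroye, L., Györfi, L., Lugosi, G. and Walk, H. (2018). A nearest neighbor estimate of the residual variance. *Electron. J. Stat.*, 12.

Gamboa, F., Gremaud, P., Klein, T. and Lagnoux, A. (2022). Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli*, 28.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.*, 20.

Hall, P. and Turlach, B.A. (1999). Reducing bias in curve estimation by use of weights. *Comput. Statist. Data Anal.*, 30.

Jones, M.C., Linton, O. and Nielsen, J.P. (1995). A simple bias reduction method for density estimation. *Biometrika*, 82.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*, 24.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

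Ritov, Y., Bickel, P.J., Gamst, A.C. and Kleijn, B.J.K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.*, 29.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.*, 71.
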